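\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\T{^\top}

\begin{document}

\begin{center}
{\LARGE Fast Estimation over Symmetric Norm Balls\\[4pt] When the Basis Is Unknown}
\end{center}
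\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study Euclidean estimation of a signal in the unit ball of a norm on $\RR^n$ that is symmetric in an \emph{unknown} orthonormal basis and is given by an evaluation oracle. Suppose the normalized norm is at least inverse polynomially far, in Gaussian mean square, from the multiples of the Euclidean norm. Then a polynomial-time estimator attains the known-basis minimax risk up to a universal constant. If the distance is superpolynomially small, the estimator attains a second explicit rate, which no estimator with polynomially many queries can improve uniformly over the symmetric norms within a constant factor of the given one. For norms that are only sign-invariant in an unknown basis, we attain the minimax risk up to $O(\log n)$, assuming a similar non-degeneracy condition and a polynomial aspect ratio. This logarithm is necessary. The main tool is a polynomial-time decomposition that applies to every Lipschitz function with hidden sign symmetries.
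\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we observe
\begin{align*}
Y=\mu+\xi,\qquad \mu\in K\subset\RR^n,
\end{align*}
where $K$ is the unit ball of a norm $\|\cdot\|_K$ and, for a known $\sigma>0$,
\begin{align}\label{noise}
\EE\exp\ip{v}{\xi}\le\exp(\sigma^2|v|^2/2)\qquad\text{for all }v\in\RR^n.
\end{align}
Here $|\cdot|$ is the Euclidean norm. For Gaussian noise, the minimax risk under squared Euclidean loss is determined by the local entropy of $K$ \cite{Ney22}. The estimator behind this result is not efficient. One would like to know which geometric properties of $K$ allow the minimax risk to be reached in polynomial time from an oracle for the norm.

Neykov \cite{Ney26} showed that invariance under permutations and sign changes in a \emph{known} basis is enough, up to a factor $\log n$; see \cite{Ney26b} for a sequel on regression. In a known basis, thresholding is in fact within a factor $\log n$ of minimax under sign invariance alone \cite{DLM90,Don93}. These estimators sort or threshold the coordinates of $Y$, so they cannot start without the basis. The minimax risk, on the other hand, does not change when $K$ is rotated. It is therefore unclear whether tractability comes from the shape of $K$ or from being told the coordinates. The method of \cite{Ney25} does not decide this, since it needs a small type-2 constant and excludes the $\ell_p$ balls with $p<2$.

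In this paper the basis is unknown. The deciding quantity is $\omega(K)$, the Gaussian $L^2$ distance from the normalized norm to the nearest multiple of the Euclidean norm. Our results are as follows.
\begin{itemize}
\item If $K$ is symmetric and $\omega(K)\ge n^{-O(1)}$, the minimax risk is attained in polynomial time up to a \emph{universal constant}. This covers all rotations of the $\ell_p$ balls with fixed $p\ne2$, and of all SLOPE, top-$k$ and convex weak $\ell_p$ balls.
\item On every symmetric $K$, the same estimator attains an explicit rate $\cD(K,\sigma)$. If $\omega(K)$ is superpolynomially small, there is a symmetric body within a constant factor of $K$ on which polynomially many queries cannot beat this rate. A polynomial dependence of the cost on $1/\omega(K)$ is necessary: with fewer queries one can lose a factor $n^{1/3}/\sqrt{\log n}$.
\item Permutation invariance can be dropped at the price of a factor $O(\log n)$, which is unavoidable. For this we assume that $K$ has polynomial aspect ratio, and that on each coordinate subspace the norm is either invariant under rotations or inverse polynomially far from being so.
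\end{itemize}

The main task is to find the hidden coordinates. Earlier algorithms rely on more structure than symmetry. Cubes \cite{FJK96} and $\ell_p$ balls \cite{AGR13} can be treated, even from random samples, by independent component analysis, because they are built from independent coordinates. With queries, Belkin, Rademacher and Voss \cite{BRV18} and Liu \cite{Liu25} recover the directions in a sum of ridge functions. Reflection symmetries can also be read from a covariance matrix with distinct eigenvalues \cite{Hag22}. A general symmetric norm has no product or additive structure, and every matrix that shares its symmetries is a multiple of the identity.

Our starting point is that $\partial_if$ vanishes on the hyperplane $x_i=0$ whenever $f$ is even in $x_i$. Hence the outer product of the tangential gradient with itself has a noticeable Hermite coefficient in the direction $e_i$, even if $f$ has none. The degree of this coefficient may be polynomially large, far beyond the reach of moment methods. Correlated pairs of queries turn it into a non-constant polynomial on the sphere whose degree is low enough for it to be written down. A tensor identity then either splits the space into two coordinate subspaces or gives a basis in which every hidden basis vector is $2$-sparse. A Newton step after each split keeps the errors from accumulating. Finally, we threshold $Y$ in the decomposition that has been found.

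Some ingredients are borrowed. Gradient outer products and Hermite expansions are used for query learning in \cite{DKKTZ24}, and eigenmatrices of fourth-order tensors appear in \cite{CS93}. The last step is the model selection of Birg\'e and Massart \cite{BM01}. Hiding long directions behind a Euclidean ball, as our lower bounds do, is a standard device in oracle complexity \cite{BGKKLS01}.

Section~\ref{main:section} gives the estimator and the main results. Section~\ref{basis:section} constructs the decomposition, and Section~\ref{lower:section} proves the lower bounds. Section~\ref{discussion:section} contains a short discussion.

\section{Estimator and Main Result}\label{main:section}

\subsection{Notation and Definitions}

The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants. We write $B_p$ for the $\ell_p$ unit ball, $\|x\|_{K^\circ}=\max_{\nu\in K}\ip{\nu}{x}$ for the dual norm, and $\|\cdot\|_{\op}$, $\|\cdot\|_F$ for the operator and Frobenius norms. The vectors $X,Z,Z'$ are independent standard Gaussians in $\RR^n$. We put $\|f\|_{L^2}^2=\EE|f(X)|^2$ and $w(K)=\EE\|X\|_{K^\circ}$. Running time counts real arithmetic operations, Gaussian samples and oracle calls.

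\begin{definition}[Hidden symmetry]
A function $f$ on $\RR^n$ is \emph{orthosymmetric} if there is an orthonormal basis $e_1,\dots,e_n$ such that $f(\sum_ix_ie_i)$ does not depend on the signs of the $x_i$. It is \emph{symmetric} if it also does not depend on their order. We use the same words for $K$ when $f=\|\cdot\|_K$.
\end{definition}

We fix one such basis. Coordinates and coordinate subspaces always refer to it, and no algorithm has access to it. With $b_1,\dots,b_n$ the standard basis, put
\begin{align*}
r=\Big(\sum_j\|b_j\|_K^2\Big)^{-1/2},\qquad R=\max_{x\in K}|x|,\qquad f_K=r\|\cdot\|_K .
\end{align*}
Then $r$ is computable, $rB_2\subseteq K$, and $f_K$ is $1$-Lipschitz. A symmetric norm satisfies $\|x\|_\infty\le\|x\|_K/\|e_1\|_K\le\|x\|_1$, so in that case $R\le n^{3/2}r$.

\begin{definition}[Distance from rotation invariance]
For a subspace $E$, let $f^E$ be the average of $f\circ U$ over all orthogonal maps $U$ that fix $E^\perp$ pointwise, and let $\omega_f(E)=\|f-f^E\|_{L^2}$. We put $\omega(K)=\omega_{f_K}(\RR^n)$. We let $\delta(K)$ be the smallest nonzero value of $\omega_{f_K}(E)$ over coordinate subspaces $E$, with $\delta(K)=1$ if there is none.
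\end{definition}

The next lemma, proved in the appendix, makes these quantities easy to bound from below.

\begin{lemma}\label{gradient:lemma}
If $f$ is convex and $1$-Lipschitz, then $\EE|\nabla f(X)-\nabla f^E(X)|\lesssim n\,\omega_f(E)^{1/2}$.
\end{lemma}

We will often use the angular derivative $L_{ab}f=x_a\partial_bf-x_b\partial_af$. Note that $L_{ab}f^E=0$ if $e_a,e_b\in E$.

\begin{remark}\label{examples}
Let $K$ be a symmetric polytope with $M$ facets. Then $\nabla f_K$ takes at most $M$ values, each of length at least $r/R$. A spherical cap of angular radius $\arcsin\epsilon$ has measure at most $\epsilon^{n-1}$. So with probability at least $1/2$, the component of $\nabla f_K(X)$ orthogonal to $X$ has length at least $(2M)^{-1/(n-1)}r/R$. By Lemma~\ref{gradient:lemma}, $\omega(K)\ge n^{-O(1)}$ whenever $M\le n^{O(n)}$. The SLOPE, top-$k$ and convex weak $\ell_p$ balls all satisfy this.

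For $\|x\|_K=(\sum_iw_i|x_i|^p)^{1/p}$ we have
\[
L_{ab}f_K=r\|x\|_K^{1-p}x_ax_b\big(w_b|x_b|^{p-2}-w_a|x_a|^{p-2}\big).
\]
If $p\neq2$ is fixed and the weights have polynomially bounded ratios, this is at least $n^{-O(1)}$ in absolute value on an event of constant probability on which $x_a,x_b\in[1,2]$. Hence $\omega(K)\ge\delta(K)\ge n^{-O(1)}$.
\end{remark}

\begin{definition}[Risks]
Let $\cR(K,\sigma)$ be the minimax risk over a known set $K$ when $\xi\sim N(0,\sigma^2I)$. Let
\[
\cR_Q(K,\sigma)=\inf_{\widehat\mu}\ \sup_{U\text{ orthogonal}}\ \sup_{\mu\in UK}\EE|\widehat\mu-\mu|^2
\]
for the same noise. Here the infimum is over randomized estimators that know $K$ and $\sigma$, see $Y$, and make at most $Q$ adaptive queries to $\|\cdot\|_{UK}$, with no limit on computation. Finally, let
\[
\cD(K,\sigma)=n\sigma^2\wedge\max\big\{|x|^2:\ x\in K,\ \|x\|_{K^\circ}\le\sigma w(K)\big\}.
\]
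\end{definition}

\subsection{Estimator and Main Result}

The estimator rests on the following theorem, proved in Section~\ref{basis:section}. It does not assume convexity or any non-degeneracy. The integer $N\ge n\vee2$ is a computational budget.

\begin{theorem}[Decomposition]\label{structure}
There are a universal constant $C_0$ and a randomized algorithm with the following property. Given $N$ and an oracle for a $1$-Lipschitz orthosymmetric function $f$, it returns in time $N^{O(1)}$ an orthogonal decomposition $\RR^n=\bigoplus_\ell\widehat V_\ell$. With probability at least $1-N^{-8}$, there is an orthogonal map $O$ with $\|O-I\|_{\op}\le N^{-4}$ such that each $V_\ell=O\T\widehat V_\ell$ is one of the following:
\begin{enumerate}
\item[(i)] a coordinate subspace of dimension at most $C_0\log N$;
\item[(ii)] a coordinate axis, or one of two lines $\RR(e_a+e_b)$, $\RR(e_a-e_b)$ that both occur;
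\item[(iii)] a coordinate subspace with $\omega_f(V_\ell)\le1/N$.
\end{enumerate}
If $f$ is symmetric and $n>C_0\log N$, then on this event either the $V_\ell$ are the $n$ coordinate axes, or the output is the single block $\RR^n$ and $\omega_f(\RR^n)\le1/N$.
\end{theorem}

We now define the estimator $\tilde\mu$, in a symmetric and an orthosymmetric version. Let $A=n^{3/2}$ in the first and $A=N$ in the second. If $\sigma\le r/\sqrt n$ we return $Y$, and if $\sigma\ge Ar$ we return $0$. Otherwise we apply Theorem~\ref{structure} to $f_K$. For a set $T$ of blocks, let $\widehat P_T$ be the projection onto their sum. We return
\begin{align}\label{selection}
\tilde\mu=\widehat P_{\widehat T}Y,\qquad \widehat T\in\operatorname*{argmin}_T\ |Y-\widehat P_TY|^2+\pen(T),\qquad \pen(T)=16\sigma^2\big(\rank\widehat P_T+\lambda(T)\big).
\end{align}
In the orthosymmetric version $\lambda(T)=4|T|\log N$, and \eqref{selection} is block thresholding. In the symmetric version $\lambda(T)=5|T|\log(en/|T|)$, with $\lambda(\emptyset)=0$, and \eqref{selection} is solved by sorting.

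There is one exception. If in the symmetric version the output does not consist of $n$ lines, we compute $\widehat\nu\in K$ with
\begin{align}\label{dantzig}
\|Y-\widehat\nu\|_{K^\circ}\le\min_{\nu\in K}\|Y-\nu\|_{K^\circ}+\sigma r,
\end{align}
and return its projection onto $Y+3\sigma\sqrt nB_2$. This is a relative of the Dantzig selector \cite{CT07}. It is a convex program, solvable from the oracle in time polynomial in $n$ and $\log(2+|Y|/\sigma)$ \cite{GLS88}.

\begin{theorem}[Estimation in an unknown basis]\label{main:result}
The estimator $\tilde\mu$ runs in expected time $N^{O(1)}$ and, under \eqref{noise}, satisfies the following.
\begin{enumerate}
\item[(a)] Let $K$ be symmetric and $n>C_0\log N$. Then
\[
\sup_{\mu\in K}\EE|\tilde\mu-\mu|^2\lesssim
\begin{cases}\cR(K,\sigma)&\text{if }\omega(K)>1/N,\\ \cD(K,\sigma)&\text{otherwise.}\end{cases}
\]
\item[(b)] Let $K$ be orthosymmetric, with $R/r\le N$ and $\delta(K)>1/N$. Then
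\[
\sup_{\mu\in K}\EE|\tilde\mu-\mu|^2\lesssim\cR(K,\sigma)\log N .
\]
\end{enumerate}
\end{theorem}

The next theorem shows that the second rate, the dependence on $\omega(K)$ and the logarithm are all needed.

\begin{theorem}[Lower bounds]\label{lower:result}
Let $n$ be larger than a universal constant.
\begin{enumerate}
\item[(a)] Let $n^C\le N\le e^n$. For every symmetric $K$ with $\omega(K)\le1/N$ there is a symmetric $K'$ with $K\subseteq K'\subseteq CK$ such that
\[
\cR_Q(K',\sigma)\gtrsim\cD(K,\sigma)\asymp\cD(K',\sigma)\qquad\text{for all $\sigma>0$ and $Q\le N^c$.}
\]
\item[(b)] For $n\le Q\le e^{\sqrt n}$ there is a symmetric $K$ with $\omega(K)\ge Q^{-C}$ such that $\cR(K,1)\lesssim n^{1/3}\sqrt{\log n}$ and $\cR_Q(K,1)\gtrsim n^{2/3}$.
\item[(c)] If $n$ is a square, there is an orthosymmetric $K$ with $R/r\le n^C$ and $\delta(K)\ge n^{-C}$ such that $\cR_Q(K,1)\gtrsim\cR(K,1)\log n$ for all $Q\le\exp(n^{1/3})$.
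\end{enumerate}
\end{theorem}

To deduce Theorem~\ref{main:result} from Theorem~\ref{structure} we use two facts of a classical kind \cite{BM01,DLM90}. Their proofs are in the appendix.

\begin{lemma}\label{selection:lemma}
For any fixed orthogonal decomposition, the estimator \eqref{selection} satisfies
\[
\EE|\tilde\mu-\mu|^2\lesssim\min_T\big\{|\mu-\widehat P_T\mu|^2+\pen(T)\big\}+\sigma^2\sum_{T\ne\emptyset}e^{-\lambda(T)}.
\]
\end{lemma}

\begin{lemma}\label{minimax:lemma}
Let $\nu\in K$. If $K$ is orthosymmetric, then $\cR(K,\sigma)\gtrsim\sum_i\nu_i^2\wedge\sigma^2$. If $K$ is symmetric, then $\cR(K,\sigma)\gtrsim\sum_j(\nu_j^*)^2\wedge\sigma^2\log(en/j)$, where $\nu^*$ is the decreasing rearrangement of $(|\nu_i|)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main:result}]
Write $\cR=\cR(K,\sigma)$ and $\cD=\cD(K,\sigma)$. We first analyze \eqref{dantzig}. We have $\widehat\nu-\mu\in2K$ and $\|\widehat\nu-\mu\|_{K^\circ}\le2\|\xi\|_{K^\circ}+\sigma r$. Talagrand's comparison theorem \cite[Section~8.6]{Ver18} and \eqref{noise} give $\EE\|\xi\|_{K^\circ}^2\lesssim\sigma^2w(K)^2$. Since $r\lesssim w(K)$, homogeneity shows that $\EE|\widehat\nu-\mu|^2$ is at most a constant times the maximum in the definition of $\cD$. The estimator $Y$ has risk at most $n\sigma^2$, so $\cR\lesssim\cD$.

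In both versions $R\le Ar$. If $\sigma\le r/\sqrt n$, Lemma~\ref{minimax:lemma} gives $\cR\gtrsim n\sigma^2$, so $Y$ has risk $O(\cR)$. If $\sigma\ge Ar$, it gives $\cR\gtrsim R^2$, so $0$ has risk $O(\cR)$. In the remaining range,
\begin{align*}
\cR\gtrsim r^2\wedge\sigma^2\ge\sigma^2/A^2\ge\sigma^2/N^3,\qquad |\mu|\le A\sqrt n\,\sigma\le N^2\sigma .
\end{align*}
The projection of $\widehat\nu$ has error at most $3\sigma\sqrt n+|\xi|$, and also at most $|\widehat\nu-\mu|+(|\xi|-3\sigma\sqrt n)_+$. By \eqref{chi}, the last term has second moment $O(\sigma^2e^{-n})$, which is $O(\cR)$ in the symmetric version. So this projection has risk $O(\cD)$.

The decomposition is independent of $Y$. Every possible output has risk $O(N^4\sigma^2)$, so the failure event of Theorem~\ref{structure} contributes $O(\sigma^2/N^4)$. Off this event, let $P_T=O\T\widehat P_TO$. Then $|\widehat P_T\mu-P_T\mu|\le2\sigma/N^2$. Also $\sum_{T\neq\emptyset}e^{-\lambda(T)}\lesssim A^{-2}$ in both versions. By Lemma~\ref{selection:lemma}, it remains to bound
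\begin{align}\label{ideal}
\min_T\big\{|\mu-P_T\mu|^2+\pen(T)\big\}.
\end{align}

(a) If the output is the single block $\RR^n$, then $\omega(K)\le1/N$ and the risk is $O(\cD)$. Otherwise the $V_\ell$ are the axes. Let $s$ be the largest index with $(\mu_s^*)^2\ge\sigma^2\log(en/s)$, or $s=0$ if there is none. Taking for $T$ the $s$ largest coordinates shows that \eqref{ideal} is at most $C\sum_j(\mu^*_j)^2\wedge\sigma^2\log(en/j)\lesssim\cR$.

(b) Now \eqref{ideal} is at most $C\sum_\ell|P_\ell\mu|^2\wedge\sigma^2(\dim V_\ell+\log N)$. Since $\delta(K)>1/N$, the set $K$ is invariant under all rotations of each block of type (iii). Rotate $\mu$ within each such block so that its coordinates there are equal, and call the result $\nu\in K$. A block of type (i) or (iii), an axis, or a pair of lines of type (ii) contributes at most $C\log N\sum_i\nu_i^2\wedge\sigma^2$, where the sum is over the coordinates involved. Lemma~\ref{minimax:lemma} completes the proof.
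\end{proof}

\section{Finding the Basis}\label{basis:section}

This section proves Theorem~\ref{structure}. We write $\poly$ for a quantity that is at most $N^C$, and $1/\poly$ for one that is at least $N^{-C}$. Replacing $N$ by a fixed power, we may assume that it is large. The analysis uses the hidden coordinates, but every formula that the algorithm evaluates has the same meaning in all orthonormal coordinates.

Let $\tau=1/(4N\sqrt n)$ and $g(x)=\EE f(x+\tau Z)$. The function $g$ is smooth and has the symmetries of $f$. Moreover
\[
|g-f|\le1/(4N),\qquad|\nabla g|\le1,\qquad\|\nabla^2g\|_{\op}\le1/\tau .
\]
Both $g(x)$ and $\nabla g(x)=\EE[(f(x+\tau Z)-f(x))Z]/\tau$ can be estimated to any inverse polynomial accuracy by averaging.

Fix a coordinate subspace $E$ of dimension $m\ge4$. For $x\in\RR^n$ write $y=P_Ex$, and define
\begin{align*}
F(x)=\frac{|y|^2P_E\nabla g(x)-\ip{y}{\nabla g(x)}y}{1+|y|^2},\qquad\alpha=\EE|F(X)|^2 .
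\end{align*}
This is a damped version of the gradient of $g$ along the spheres of $E$. We have $F(x)\in E\cap y^\perp$ and $|F|\le1$, and $F$ is $L$-Lipschitz with $L=1/\tau+C$. Since $F$ commutes with sign changes, $F_i(x)=0$ whenever $x_i=0$.

The Poincar\'e inequality on the spheres of $E$, together with $|\nabla g|\le1$, gives
\[
\omega_g(E)^2\le\frac{\EE\big[(1+|P_EX|^2)|F(X)|\big]}{m-1}\le2\sqrt\alpha .
\]
Consequently,
\begin{align}\label{round}
\alpha\le\alpha_0:=(2N)^{-4}\quad\Longrightarrow\quad\omega_f(E)\le1/N .
\end{align}
In the next two subsections we assume that $\alpha\ge\alpha_0/4$.

\subsection{A Polynomial of Low Degree}

Let $h_j$ be the orthonormal Hermite polynomials. A bar denotes the average over unit vectors $u\in E$. For such $u$, put
\[
\varphi_j(u)=\EE\big[\ip{F(X)}{u}^2h_j(\ip Xu)\big].
\]

\begin{lemma}\label{mirror}
There are $J=\poly$ and $\beta=1/\poly$, depending only on $N$, such that for each $e_i\in E$ some $j\le J$ satisfies $|\varphi_j(e_i)-\bar\varphi_j|\ge\beta$.
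\end{lemma}

\begin{proof}
The function $\psi_u(t)=\EE[\ip{F(X)}u^2\mid\ip Xu=t]$ is $2L$-Lipschitz, and its Hermite coefficients are the $\varphi_j(u)$. We have $\psi_{e_i}(0)=0$.

To bound $\bar\psi(0)$, let $u$ be uniform, $X'=X-\ip Xuu$ and $y'=P_EX'$. Given $X'$, the vector $u$ is uniform on the unit sphere of $E\cap y'^\perp$, a space that contains $F(X')$. So $\bar\psi(0)=\EE|F(X')|^2/(m-1)$. The law of $y'$ is rotation invariant and $|y'|^2\sim\chi^2_{m-1}$. Hence the law of $X$ has density $|y|/\EE|y'|$ with respect to that of $X'$. By Cauchy--Schwarz, $\alpha\le2(\EE|F(X')|^2)^{1/2}$. Thus $\bar\psi(0)\ge\alpha^2/(4m)$.

The function $\Delta=\bar\psi-\psi_{e_i}$ is $4L$-Lipschitz and $\Delta(0)\ge1/\poly$, so $\|\Delta\|_{L^2}\ge2\beta_0$ for some $\beta_0=1/\poly$. Its Hermite coefficients satisfy $\sum_jj\Delta_j^2=\|\Delta'\|_{L^2}^2\le16L^2$. Take $J\ge16L^2/\beta_0^2$. Then $\sum_{j>J}\Delta_j^2\le\beta_0^2$, and the claim holds with $\beta=\beta_0/\sqrt{J+1}$.
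\end{proof}

The polynomial $\varphi_j$ may have exponentially many coefficients, so we must lower its degree. Put $\Lambda=16(J+1)/\beta^2$, and let $k$ be the least positive integer with
\[
(k/m)^{k/2}\le1/\Lambda .
\]
We choose $C_0$ so large that $m>C_0\log N$ implies that $k$ exists and $k\le m/400$. We assume $m>C_0\log N$ from now on. Minimality of $k$ gives $(m/k)^k\le m\Lambda^2$. So the polynomials of degree at most $2k$ on $E$ form a space of dimension
\begin{align}\label{dimension}
D=\binom{m+2k}{2k}\le(m/k)^{4k}=\poly .
\end{align}

For $j<k$ let $\Phi_j=\varphi_j$. For $k\le j\le J$ let $\rho=\sqrt{1-k/j}$ and
\begin{gather*}
X_1=\rho X+\sqrt{1-\rho^2}\,Z,\qquad X_2=\rho X+\sqrt{1-\rho^2}\,Z',\\
\Phi_j(u)=\EE\big[\ip{F(X_1)}{F(X_2)}^2\,h_k(\ip Zu)\,h_k(\ip{Z'}u)\big].
\end{gather*}
On the unit sphere of $E$, each $\Phi_j$ is a sign-invariant polynomial of degree at most $2k$.

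\begin{lemma}\label{lowdegree}
For some $j\le J$ and some even $d\in[2,2k]$, the spherical harmonic component of degree $d$ of $\Phi_j$ has mean square at least $1/\poly$ on the sphere.
\end{lemma}

\begin{proof}
Take $e_i\in E$ and $j$ from Lemma~\ref{mirror}. We claim that $|\Phi_j(e_i)-\bar\Phi_j|\ge1/\Lambda$. This is clear if $j<k$, so let $j\ge k$. With $G=FF\T$,
\[
\Phi_j(u)=\EE_X\big\|\EE_Z[G(X_1)h_k(\ip Zu)]\big\|_F^2 .
\]
The addition formula for Hermite polynomials gives
\[
\EE\big[h_{j-k}(\ip Xu)h_k(\ip Zu)\mid X_1\big]=\sqrt p\;h_j(\ip{X_1}u),\qquad p=\binom jk\rho^{2(j-k)}(1-\rho^2)^k .
\]
Here $p$ is the probability of the mode of a $\mathrm{Bin}(j,k/j)$ variable, so $p\ge1/(J+1)$. By Cauchy--Schwarz,
\begin{align}\label{peak}
\Phi_j(u)\ge\Big(\EE\big[u\T G(X_1)u\;h_k(\ip Zu)h_{j-k}(\ip Xu)\big]\Big)^2\ge\frac{\varphi_j(u)^2}{J+1}.
\end{align}

Next, the functions $h_u=h_k(\ip\cdot u)$ have Gaussian inner products $\ip{h_u}{h_{u'}}=\ip u{u'}^k$. For independent uniform $u,u'$, the operator $\EE_u\,h_u\otimes h_u$ therefore has Hilbert--Schmidt norm
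\[
\big(\EE\ip u{u'}^{2k}\big)^{1/2}\le\big((2k-1)!!/m^k\big)^{1/2}\le(k/m)^{k/2}\le1/\Lambda .
\]
Apply this bound to each entry of $G(X_1)$, viewed as a function of $Z$. Since $\|G\|_F\le1$, we get $\bar\Phi_j\le1/\Lambda$. Averaging \eqref{peak} now gives $|\bar\varphi_j|\le\beta/4$. Hence $|\varphi_j(e_i)|\ge3\beta/4$, and \eqref{peak} gives $\Phi_j(e_i)\ge9/\Lambda$. This proves the claim.

In a rotation-invariant space of functions on the sphere of dimension at most $D$, the supremum norm is at most $\sqrt D$ times the root mean square. By \eqref{dimension}, some harmonic component of $\Phi_j-\bar\Phi_j$ is as large as stated. Components of odd degree vanish by sign invariance.
\end{proof}

\subsection{Splitting a Subspace}

Take any component as in Lemma~\ref{lowdegree}. It is represented by a traceless symmetric tensor of order $d$ on $E$, which we normalize to a tensor $H$ with $\|H\|_F=1$. Define an operator on $m\times m$ matrices by
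\[
M_{ab,a'b'}=\sum_{I\in[m]^{d-2}}H_{abI}H_{a'b'I}.
\]
It is computable in time $\poly$ by grouping the indices $I$ into multisets. It is positive semidefinite and has trace $1$. Its range consists of traceless symmetric matrices, and it commutes with conjugation by sign changes.

In a nonzero entry of $H$ every index occurs an even number of times. So the first index equals one of the other $d-1$, and symmetry gives $\sum_aM_{aa,aa}\ge1/d$. The eigenvalues of $M$ therefore satisfy $\lambda_1\ge1/(dm)$, while $\lambda_{2dm}\le1/(2dm)$. Hence there is $t$ with
\begin{align}\label{gap}
1\le t<2dm\le m^2/100,\qquad\lambda_t-\lambda_{t+1}\ge1/\poly .
\end{align}
For any such $t$, let $\Pi$ be the projection onto the top $t$ eigenvectors of $M$.

The matrices $e_ae_b\T+e_be_a\T$, $a<b$, carry distinct nontrivial characters of the group of sign changes. So the range of $\Pi$ is spanned by some of them together with a space of traceless diagonal matrices. The pairs that occur form a graph $\Gamma$ with fewer than $m^2/100$ edges; we also write $\Gamma$ for its adjacency matrix. Identify diagonal matrices with vectors in $\RR^m$, and let $B$ be the projection onto the diagonal part of the range. Then $B\mathbf1=0$, and the only entries of $\Pi$ that can be nonzero are
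\[
\Pi_{aa,bb}=B_{ab},\qquad\Pi_{ab,ab}=\Pi_{ab,ba}=\Gamma_{ab}/2\quad(a\ne b).
\]

We now cancel the off-diagonal part without knowing the basis. With $i,j,k,l,v,w$ ranging over $[m]$, define
\begin{align*}
W_{ijkl}=\Pi_{ij,kl}-\Pi_{ik,jl},\qquad
\Psi'_{ij,kl}=\sum_{v,w}\Big(W_{ijvw}W_{vwkl}+\tfrac12W_{ivwl}W_{vjkw}\Big).
\end{align*}
For a matrix $\Xi$, let $\Psi(\Xi)$ be the traceless part of $\Psi'(\Xi)$.

\begin{lemma}\label{dichotomy}
Every matrix in the range of $\Psi$ is diagonal in the hidden basis. Suppose moreover that $\epsilon:=3\|\Psi\|_{\op}^{1/2}\le1/(100m)$. Then $\Gamma$ is a matching. Let $(u_a)$ be the basis of $E$ obtained by replacing each matched pair $e_a,e_b$ with $(e_a\pm e_b)/\sqrt2$, and let $\Pi_0$ be the projection onto the traceless matrices that are diagonal in this basis. Then $\|\Pi-\Pi_0\|_{\op}\le4m\epsilon$.
\end{lemma}

\begin{proof}
Put $q_{ab}=B_{ab}-\Gamma_{ab}/2$ for $a\neq b$, and $q_{aa}=0$. The only entries of $W$ that can be nonzero are $W_{aabb}=q_{ab}$ and $W_{abab}=-q_{ab}$. The first sum in $\Psi'$ equals $(q^2)_{ab}$ at the position $(aa,bb)$ and $q_{ab}^2$ at $(ab,ab)$, $a\ne b$. The second equals $q_{ab}^2$ at $(aa,bb)$ and $-q_{ab}^2$ at $(ab,ab)$. Both vanish elsewhere. So $\Psi'$ discards the off-diagonal entries of its argument and multiplies the diagonal by $q^2+q\circ q$, where $\circ$ is the entrywise product. This proves the first claim.

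For $a\neq b$,
\begin{align}\label{twins}
\sum_{v\ne a,b}(q_{av}-q_{bv})^2=(e_a-e_b)\T(q^2+q\circ q)(e_a-e_b)\le2\|\Psi\|_{\op}.
\end{align}
Any two pairs of indices both meet some third pair. Hence there is a number $z$ such that $|B_{ab}-\Gamma_{ab}/2+z|\le\epsilon$ for all $a\ne b$.

As $B$ is a projection, $\sum_{b\ne a}B_{ab}^2=B_{aa}-B_{aa}^2\le1/4$. Some vertex has at least $m/2$ non-neighbors, so $|z|\le(2m)^{-1/2}+\epsilon$. Since $m\ge400$, every edge has $B_{ab}>0.4$. No vertex can then lie on two edges, so $\Gamma$ is a matching.

Consider the projections $P_0=I-\mathbf1\mathbf1\T/m$ and $P_\Gamma=\frac12\sum_{ab\in\Gamma}(e_a-e_b)(e_a-e_b)\T$. The matrix $B'=zmP_0-P_\Gamma$ has off-diagonal entries $\Gamma_{ab}/2-z$ and zero row sums. Thus $\|B-B'\|_{\op}\le2m\epsilon$, and each eigenvalue of $B'$ is within $2m\epsilon$ of $\{0,1\}$. One eigenvalue is $zm$. It cannot be near $0$: if $\Gamma$ has an edge, then $zm-1$ is also an eigenvalue, and if $\Gamma$ is empty, then $B\neq0$. So $|zm-1|\le2m\epsilon$ and $\|B-(P_0-P_\Gamma)\|_{\op}\le4m\epsilon$. Finally, $\Pi_0$ has graph $\Gamma$ and diagonal part $P_0-P_\Gamma$.
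\end{proof}

This gives the following procedure for a subspace $E$. It uses a threshold $\theta=1/\poly$, fixed below.
\begin{enumerate}
\item If $m\le C_0\log N$, output $E$ as a block of type (i).
\item Estimate $\alpha$. If the estimate is at most $\alpha_0/2$, output $E$ as a block of type (iii).
\item Estimate all the $\Phi_j$. Choose the largest harmonic component of even degree $d\ge2$, and then the largest gap $\lambda_t-\lambda_{t+1}$ with $t<2dm$. Form $\Pi$ and $\Psi$.
\item If $\|\Psi\|_{\op}\le\theta/2$, draw a matrix $\Xi$ with independent standard Gaussian entries, and output the eigenlines of $\Pi(\Xi)$ as blocks of type (ii).
\item Otherwise, let $\Xi$ with $\|\Xi\|_F=1$ attain $\|\Psi\|_{\op}$. Split $E$ into the two spectral subspaces of $\Psi(\Xi)$ on either side of its largest eigenvalue gap.
\end{enumerate}

\paragraph{Stability.} Each coefficient of $\Phi_j$ in an orthonormal basis of spherical harmonics is the mean of a random variable with second moment at most $1$. If $\nabla g$ is replaced by another field bounded by $1$, at $L^2$ distance $\zeta$, then $\alpha$ and each $\Phi_j(u)$ change by at most $4\zeta$. So, by \eqref{dimension}, all these quantities can be estimated to accuracy $\zeta$ in time $(N/\zeta)^{O(1)}$, with failure probability at most $N^{-11}$.

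For small enough $\zeta=1/\poly$, Step 2 is justified by \eqref{round}, and Step 3 is reached only if $\alpha\ge\alpha_0/4$. The exact quantities at the indices $(j,d,t)$ selected in Step 3 then satisfy Lemma~\ref{lowdegree} and \eqref{gap}. On harmonics of a given degree, the root mean square is proportional to the Frobenius norm of the tensor. Hence $H$ and $M$ change by at most $\poly\cdot\zeta$. By \eqref{gap} and the Davis--Kahan theorem, so do $\Pi$ and $\Psi$.

In Step 4 the exact operator has $\|\Psi\|_{\op}\le\theta$. Also $\Pi_0(\Xi)=\sum_a(z_a-\bar z)u_au_a\T$, with independent standard normal $z_a$ and their mean $\bar z$. With probability at least $1-N^{-10}$, all gaps between the $z_a$ exceed $N^{-13}$ and $\|\Xi\|_F\le N^2$. By Lemma~\ref{dichotomy}, we can fix $\theta=1/\poly$ so that, for small enough $\zeta$, the computed eigenvectors are within $N^{-6}$ of the $\pm u_a$.

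In Step 5 the exact matrix $\Psi(\Xi)$ is diagonal and traceless, and has norm at least $\theta/4$. So it has a gap of size $1/\poly$ at the selected position. This gap defines a decomposition $E=E_1\oplus E_2$ into nonzero coordinate subspaces, whose projections are computed with error $\poly\cdot\zeta$.

\subsection{Controlling the Errors}

Each split can multiply the error by $\poly$, and there may be up to $n$ nested splits. We repair this with two lemmas. The first shows that whenever the procedure separates two coordinates, $g$ is sensitive to rotations of their plane.

\begin{lemma}\label{rigid}
There is $\kappa=1/\poly$ such that, after Step 5, $\|L_{ab}g\|_{L^2}\ge\kappa$ for all $e_a\in E_1$ and $e_b\in E_2$.
\end{lemma}

\begin{proof}
Let $U$ be the rotation by $\pi/4$ in the plane of $e_a,e_b$. The construction applied to $g\circ U$, with the same $(j,d,t)$, gives the operator $\Psi_U(\cdot)=U\T\Psi(U\cdot U\T)U$. The $(a,b)$ entry of $\Psi_U(U\T\Xi U)$ is $\pm(\Psi(\Xi)_{aa}-\Psi(\Xi)_{bb})/2$, whereas $\Psi(U\T\Xi U)$ is diagonal. Thus $\|\Psi_U-\Psi\|_{\op}\ge1/\poly$. By stability, $v=g\circ U-g$ satisfies $\|\nabla v\|_{L^2}\ge1/\poly$. Gaussian integration by parts gives
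\[
\|\nabla v\|_{L^2}^2\le\|v\|_{L^2}\,\|\Delta v-\ip x{\nabla v}\|_{L^2}\le\poly\cdot\|v\|_{L^2}.
\]
Integrating along the rotation gives $\|v\|_{L^2}\le\frac\pi4\|L_{ab}g\|_{L^2}$, and the lemma follows.
\end{proof}

The second lemma uses this sensitivity to square the error.

\begin{lemma}\label{newton}
Let $P$ be the projection onto a coordinate subspace, with $\|L_{ab}g\|_{L^2}\ge\kappa$ whenever $Pe_a=e_a$ and $Pe_b=0$. Given a projection $\widehat P$ with $\|\widehat P-P\|_{\op}\le\epsilon\le c\kappa$, one can compute a projection within $\poly\cdot\epsilon^2$ of $P$ in time $(N/\epsilon)^{O(1)}$, with failure probability at most $N^{-11}$.
\end{lemma}

\begin{proof}
Let $S=I-2P$ and $\widehat S=I-2\widehat P$. Let $\cA(S)$ be the space of skew matrices that anticommute with $S$. Put $(\cL\Omega)(x)=\ip{\nabla g(x)}{\Omega x}$, so that $\|\cL\Omega\|_{L^2}\le\|\Omega\|_F$.

For $\Omega\in\cA(S)$ we have $\cL\Omega=\sum\Omega_{ba}L_{ab}g$, summed over the pairs in the statement. These functions carry distinct sign characters, so they are orthogonal, and $\|\cL\Omega\|_{L^2}\ge\kappa\|\Omega\|_F/\sqrt2$. Each $\Omega\in\cA(\widehat S)$ is within $2\epsilon\|\Omega\|_F$ of $(\Omega-S\Omega S)/2\in\cA(S)$. Hence $\|\cL\Omega\|_{L^2}\ge\kappa\|\Omega\|_F/2$ on the known space $\cA(\widehat S)$.

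The matrix $\Omega_*=(S\widehat S-\widehat SS)/2$ belongs to $\cA(\widehat S)$, and
\[
S\widehat S=I+\Omega_*-(S-\widehat S)^2/2 .
\]
Since $g\circ S=g$, Taylor's formula gives
\[
g(\widehat Sx)-g(x)=g(S\widehat Sx)-g(x)=(\cL\Omega_*)(x)+e(x),\qquad\|e\|_{L^2}\le\poly\cdot\epsilon^2 .
\]
So the minimizer $\widehat\Omega$ of $\|g\circ\widehat S-g-\cL\Omega\|_{L^2}$ over $\cA(\widehat S)$ is within $\poly\cdot\epsilon^2$ of $\Omega_*$. We find it to this accuracy by estimating the normal equations, whose matrix has smallest eigenvalue at least $\kappa^2/4$. Then $(I+\widehat\Omega)\widehat S$ is within $\poly\cdot\epsilon^2$ of $S$. Symmetrizing it and rounding its eigenvalues to $\pm1$ gives the required projection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{structure}]
Let $\eta=N^{-C}$, with $C$ chosen last. We maintain a partition of $\RR^n$ into coordinate subspaces with two properties. The projection onto each part is known up to error $\eta$, and $\|L_{ab}g\|_{L^2}\ge\kappa$ whenever $e_a,e_b$ lie in different parts. We start from the single part $\RR^n$.

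Consider an unfinished part $E$ with known approximation $\widehat E$. There is an orthogonal map $O_E$ with $O_EE=\widehat E$ and $\|O_E-I\|_{\op}\lesssim\eta$. The function $g_*=g\circ O_E\T$ is orthosymmetric, has $\widehat E$ as a coordinate subspace, and satisfies $\|\nabla g_*-\nabla g\|_{L^2}\le\poly\cdot\eta$. We run the procedure on $(g,\widehat E)$ with accuracy $\eta$. This is a run on $(g_*,\widehat E)$ with accuracy $\zeta=\poly\cdot\eta$, so the analysis above applies after rotating by $O_E$.

If the procedure stops in Step 1, 2 or 4, the part is finished. Otherwise we obtain the projections onto $E_1$ and $E_2$ with error $\poly\cdot\eta$. Lemma~\ref{rigid} preserves the second property. Lemma~\ref{newton} then reduces the error to $\poly\cdot\eta^2$. None of the factors $\poly$ depends on $\eta$, so this is at most $\eta$ when $C$ is large. The first property is thus preserved too.

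At most $2n$ parts are processed, so the total failure probability is at most $N^{-8}$. Orthonormal bases of the output blocks form a matrix within $C\sqrt nN^{-6}$ of an orthogonal matrix adapted to the exact blocks $V_\ell$. Its polar factor defines the $\widehat V_\ell$, and gives $\|O-I\|_{\op}\le N^{-4}$. If some step cannot be carried out, which happens only on the failure event, we return the single block $\RR^n$.

Finally, let $f$ be symmetric and $n>C_0\log N$, and suppose that Step 3 is reached for $E=\RR^n$. Then $\Pi$ commutes with permutations. So $\Gamma$, which is not complete, is empty, and $q$ is constant off the diagonal. It follows that $q^2+q\circ q$ is a multiple of $\mathbf1\mathbf1\T$, and that $\Psi=0$. Step 4 then returns the coordinate axes.
\end{proof}

\section{Lower Bounds}\label{lower:section}

The queries may depend on $Y$, which carries information about the rotation. The next lemma accounts for this.

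\begin{lemma}\label{hiding}
Let $n\ge3$, and let $\mu\in K$ satisfy $|\mu|^2\le n\sigma^2$. Suppose that for some $a>0$, with probability at least $1-1/(4Q)$, we have $\|x\|_K=|x|/a$ for all $x\in\operatorname{span}(\mu+\sigma Z,Z')$. Then $\cR_Q(K,\sigma)\gtrsim|\mu|^2$.
\end{lemma}

\begin{proof}
Let $U$ be Haar distributed, $y=\mu+\sigma Z$ and $Y=Uy$. This is an observation of the signal $U\mu\in UK$. Run the estimator and answer each query $x$ with $|x|/a$. The queries and the output $\widehat\mu$ then depend only on $Y$ and on internal randomness.

Given $(y,Y)$, the map $U$ is uniform among those sending $y$ to $Y$. So for each query $x$, the vector $U\T x$ lies in a plane through $y$ with the law of $\operatorname{span}(y,Z')$. By a union bound, all answers are correct with probability at least $3/4$.

Let $\mu_\perp$ be the component of $\mu$ orthogonal to $y$. Given $(y,Y)$, the vector $U\mu_\perp$ has a symmetric law and $U(\mu-\mu_\perp)$ is fixed. Hence $|\widehat\mu-U\mu|\ge|\mu_\perp|$ with conditional probability at least $1/2$. Also $|\mu_\perp|=\sigma|\mu||P_{\mu^\perp}Z|/|y|\ge c|\mu|$ with probability at least $9/10$. So the true run has error at least $c|\mu|$ with probability at least $9/20-1/4$.
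\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower:result}]
(a) Let $u$ be uniform on the unit sphere and $1/\rho=\EE\|u\|_K$. Then $r\le\rho\le R\le n^{3/2}r$ and $\omega(K)^2=nr^2\operatorname{Var}\|u\|_K$. The gradient of a norm has dual norm $1$, so
\[
\|u\|_{K^\circ}/\rho\le1+(R/r)\,|\nabla f_K(u)-ru/\rho| .
\]
By Chebyshev's inequality, Lemma~\ref{gradient:lemma} and Markov's inequality,
\begin{align}\label{typical}
\|u\|_K\le2/\rho\quad\text{and}\quad\|u\|_{K^\circ}\le2\rho
\end{align}
with probability at least $1-Cn^{5/2}N^{-1/2}$. In particular $w(K)\lesssim\rho\sqrt n$. For a large universal constant $C_1$, define
\[
a=C_1\rho,\qquad K'=\conv\big(K\cup(aB_2\cap C_1^2K)\big).
\]
This body is symmetric and $K\subseteq K'\subseteq C_1^2K$, so $\cD(K',\sigma)\asymp\cD(K,\sigma)$.

Suppose first that $\sigma\sqrt n\le\rho$. By \eqref{typical}, $K$ contains a vector $\rho u/2$ with $cn$ coordinates of size at least $c\sigma$. Lemma~\ref{minimax:lemma} gives $\cR_Q(K',\sigma)\ge\cR(K,\sigma)\gtrsim n\sigma^2\ge\cD(K,\sigma)$.

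Now let $\sigma\sqrt n>\rho$. Take $\mu\in K$ with $\|\mu\|_{K^\circ}\le\sigma w(K)$ and $|\mu|^2=\cD(K,\sigma)$. Except with probability $Cn^{5/2}N^{-1/2}+Ce^{-cn}$, both $v_1=\mu/\sigma+Z$ and $v_2=Z'$ satisfy $\|v_i\|_K\lesssim\sqrt n/\rho$ and $\|v_i\|_{K^\circ}\lesssim\rho\sqrt n$, and the matrix $(v_1,v_2)$ has least singular value at least $c\sqrt n$. The last fact follows by projecting onto $\mu^\perp$.

On this event, each unit vector $x$ in their span has $\|x\|_K\le C_1/\rho$ and $\|x\|_{K^\circ}\le C_1\rho$. The first bound gives $ax\in K'$, and the second gives $\|x\|_{K'^\circ}\le a$. Hence $\|x\|_{K'}=1/a$. Lemma~\ref{hiding} applies to $K'$ for $Q\le N^c$.

(b) Put $a=n^{1/6}$, $\ell=n^{1/3}/2$, $s=C\sqrt{\log Q}$ and $t=\sqrt{2n/\pi}+s$. Let
\[
K=\conv(aB_2\cup\ell B_1)\cap atB_1,\qquad\mu=\ell e_1\in K .
\]
Since $K\subseteq aB_2+\ell B_1$, thresholding in the true basis (Lemma~\ref{selection:lemma}) gives
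\[
\cR(K,1)\lesssim1+\max_{\nu\in K}\sum_i\nu_i^2\wedge\log n\lesssim a^2+\ell\sqrt{\log n}.
\]

We have $\|x\|_K=|x|/a$ whenever $\|x\|_\infty\le a|x|/\ell$ and $\|x\|_1\le t|x|$. Consider $x=(\mu+Z)\cos\phi+Z'\sin\phi$. Gaussian concentration and a $1/n$-net of angles show that, for all $\phi$ at once,
\[
|x|\ge\sqrt n-s/2,\qquad\|x\|_1\le n\sqrt{2/\pi}+s\sqrt n/4,\qquad\|x\|_\infty\le2\ell,
\]
except with probability $Cne^{-cs^2}+4ne^{-\ell^2/8}\le1/(4Q)$. These bounds imply both conditions, so Lemma~\ref{hiding} gives $\cR_Q(K,1)\gtrsim n^{2/3}$.

It remains to bound $\omega(K)$. The case $\phi=\pi/2$ shows that $a\|u\|_K=1$ with probability at least $1/2$. On the other hand, $a\|Z\|_K\ge(1+1/t)|Z|$ if $\|Z\|_1\ge(t+1)|Z|$. By the arithmetic--geometric mean inequality, this holds when
\[
\sum_i\Big(|Z_i|-\frac{t+1}{2\sqrt n}(Z_i^2+1)\Big)\ge0 .
\]
The summands have mean $-(s+1)/\sqrt n$, variance of order $1$ and bounded third moments. Split them into $\lceil s^2\rceil$ groups of nearly equal size. By the Berry--Esseen theorem, each group has a nonnegative sum with probability at least $c$. So the event has probability at least $e^{-Cs^2}$. Since $r\ge R/n^{3/2}\ge a/n^{3/2}$, we get $\omega(K)^2=nr^2\operatorname{Var}\|u\|_K\ge Q^{-C}$.

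(c) Let $n=k^2$ and $t=\sqrt{\log n}/16$. Divide the coordinates into $k$ groups of size $k$, and let $S$ contain one uniformly random coordinate from each group. Put
\[
K_0=\{x:|x|+\|x\|_1/\sqrt n\le\sqrt k\},\qquad K_S=\conv\big(K_0\cup[-t,t]^S\big),\qquad\mu=t\mathbf1_S .
\]
The bodies $K_S$ are orthogonal images of one another, and $R/r\le n^C$. Projecting $Y$ onto $\RR^S$ shows that $\cR(K_S,1)\le2k$.

The vector $v(x)=(x/|x|+\operatorname{sign}(x)/\sqrt n)/\sqrt k$ is a subgradient of $\|\cdot\|_{K_0}$ at $x$, of length at most $2/\sqrt k$. If $t\|v(x)_S\|_1\le1$, then $\|v(x)\|_{K_S^\circ}\le1$, and so $\|x\|_{K_S}=\|x\|_{K_0}$. For Gaussian $x$ this holds with probability $1-o(1)$, and then
\[
|L_{ab}f_{K_S}(x)|=r\,\big||x_a|-|x_b|\big|/\sqrt{kn}.
\]
Lemma~\ref{gradient:lemma} gives $\delta(K_S)\ge n^{-C}$.

Now answer all queries with $\|\cdot\|_{K_0}$. With probability $1-o(1)$ we have $\|Y\|_\infty\le2\sqrt{\log n}$. Given such a $Y$, the elements of $S$ are independent, and each coordinate has posterior probability at most $e^{4t\sqrt{\log n}}/k=n^{-1/4}$. For each query $x$, the posterior mean of $\|v(x)_S\|_1$ is then at most $2n^{-1/8}$, by Cauchy--Schwarz. By Hoeffding's inequality, the answer is wrong with probability at most $e^{-k/(8t^2)}$. So all $Q$ answers are correct with probability $1-o(1)$.

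In each group, the squared error is below $t^2/2$ for at most one position of the spike. Hence with probability $1-o(1)$ the total squared error is at least $kt^2/4\gtrsim k\log n$.
\end{proof}

\section{Discussion}\label{discussion:section}

A symmetric norm that is not close to Euclidean in mean square reveals its basis to polynomially many queries, and ignorance of the basis then costs only a constant factor in risk. If the norm is very close to Euclidean in mean square, it may still have long directions that the oracle almost never shows. The rate $\cD(K,\sigma)$ measures their effect. Theorem~\ref{lower:result}(a) proves this rate optimal for a body within a constant factor of $K$; we make no such claim for $K$ itself.

Several questions remain. The exponent in the running time is large, and we have not tried to make the method practical. For orthosymmetric bodies with very small $\delta(K)$, Theorem~\ref{structure} still applies, but we do not know the analogue of $\cD(K,\sigma)$. Finally, Lemmas~\ref{mirror} and~\ref{lowdegree} need only a single reflection to produce a non-constant polynomial of low degree. It would be interesting to extend the splitting step to other reflection groups, such as the group of permutations alone.

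\begin{thebibliography}{99}\small
\bibitem{AGR13} J.~Anderson, N.~Goyal, and L.~Rademacher. Efficient learning of simplices. In \emph{COLT}, 2013.
\bibitem{BRV18} M.~Belkin, L.~Rademacher, and J.~Voss. Eigenvectors of orthogonally decomposable functions. \emph{SIAM J. Comput.}, 47, 2018.
\bibitem{BM01} L.~Birg\'e and P.~Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3, 2001.
\bibitem{BGKKLS01} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48, 2001.
\bibitem{CT07} E.~Cand\`es and T.~Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.}, 35, 2007.
\bibitem{CS93} J.-F.~Cardoso and A.~Souloumiac. Blind beamforming for non-Gaussian signals. \emph{IEE Proc. F}, 140, 1993.
\bibitem{DKKTZ24} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostically learning multi-index models with queries. In \emph{FOCS}, 2024.
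\bibitem{Don93} D.~Donoho. Unconditional bases are optimal bases for data compression and for statistical estimation. \emph{Appl. Comput. Harmon. Anal.}, 1, 1993.
\bibitem{DLM90} D.~Donoho, R.~Liu, and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.}, 18, 1990.
\bibitem{FJK96} A.~Frieze, M.~Jerrum, and R.~Kannan. Learning linear transformations. In \emph{FOCS}, 1996.
\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Hag22} C.~Hagemeyer. Learning linear symmetries in data using moment matching. arXiv:2204.01213, 2022.
\bibitem{Liu25} A.~Liu. Provably extracting the features from a general superposition. arXiv:2512.15987, 2025.
\bibitem{Ney22} M.~Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory}, 69, 2023.
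\bibitem{Ney25} M.~Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714, 2025.
\bibitem{Ney26} M.~Neykov. Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554, 2026.
\bibitem{Ney26b} M.~Neykov. Sparse convexification for high-dimensional constrained regression. arXiv:2606.09021, 2026.
\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Supplemental Proofs}

\begin{proof}[Proof of Lemma~\ref{gradient:lemma}]
Both $f_1=f$ and $f_2=f^E$ are convex and $1$-Lipschitz. We may assume that $0<\omega:=\omega_f(E)\le1$. Let $D_+$ and $D_-$ be the forward and backward difference quotients in the direction $e_i$, with step $t=\sqrt\omega$. By convexity,
\[
\partial_if_1-\partial_if_2\le D_+(f_1-f_2)+(D_+-D_-)f_2 .
\]
The function $s\mapsto\EE f_2(X+se_i)$ has second derivative at most $1$. So the last term, which is nonnegative, has mean at most $t$. The density of $X+te_i$ with respect to the law of $X$ has bounded second moment, so $\EE|D_+(f_1-f_2)(X)|\lesssim\omega/t$. Exchanging $f_1$ and $f_2$ gives $\EE|\partial_if_1-\partial_if_2|\lesssim\sqrt\omega$. Now sum over $i$.
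\end{proof}

\begin{proof}[Proof of Lemma~\ref{selection:lemma}]
For any fixed projection $P$, \eqref{noise} gives
\begin{align}\label{chi}
\EE e^{|P\xi|^2/(4\sigma^2)}=\EE e^{\ip\xi{PZ}/(\sqrt2\sigma)}\le\EE e^{|PZ|^2/4}=2^{\rank(P)/2}.
\end{align}
Let $\Delta=\max_T\{4|\widehat P_T\xi|^2-\pen(T)\}\ge0$. From \eqref{chi} and $x_+\le e^x$ we get $\EE\Delta\le16\sigma^2\sum_{T\ne\emptyset}e^{-\lambda(T)}$.

Fix $T$ and put $x=\widehat P_T\mu$. Expanding $|Y-\tilde\mu|^2+\pen(\widehat T)\le|Y-x|^2+\pen(T)$ yields
\[
|\tilde\mu-\mu|^2\le|x-\mu|^2+\pen(T)-\pen(\widehat T)+2\ip\xi{\tilde\mu-x}.
\]
The last term is at most $\frac14|\tilde\mu-x|^2+4|\widehat P_T\xi|^2+4|\widehat P_{\widehat T}\xi|^2$. Therefore $|\tilde\mu-\mu|^2\le3|x-\mu|^2+4\pen(T)+4\Delta$, and we take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{minimax:lemma}]
An orthosymmetric convex set is closed under shrinking coordinates. For the first bound, give coordinate $i$ the value $\pm(|\nu_i|\wedge\sigma)$, with independent random signs. The Bayes risks add, and the $i$th one is at least $c(\nu_i^2\wedge\sigma^2)$.

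For the second bound we may assume $n\ge4$, since otherwise it follows from the first. For $j\le n/4$ choose disjoint groups of $n_j=\lfloor\sqrt{n/j}\rfloor\ge2$ coordinates. This is possible because $\sum_jn_j\le n$. In group $j$ place one spike of height $t_j=\nu_j^*\wedge\sigma\sqrt{\log n_j}$ at a uniformly random position, independently over $j$. The resulting vector lies in $K$.

The best guess of the position is the largest observation in the group. The maximum of $n_j-1$ standard normal variables has median at least $\sqrt{\log n_j}-C$, so this guess is wrong with probability at least $c$. Hence group $j$ has Bayes risk at least $ct_j^2\gtrsim(\nu_j^*)^2\wedge\sigma^2\log(en/j)$. These last terms decrease in $j$, so those with $j\le n/4$ carry a constant fraction of their sum.
\end{proof}

\end{document}
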